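\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{microtype}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Cplx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}

\begin{document}
\title{Universal Presburger Arithmetic with Quantified Unary Predicates is Approximately Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
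\maketitle

\begin{abstract}
Satisfiability of universal sentences of Presburger arithmetic becomes undecidable when one uninterpreted unary predicate is added.
We show that the corresponding optimization problem can nevertheless be solved to any precision.
Consider the ground instances of a sentence in which all variables are smaller than $N$, and the largest fraction of them that one interpretation satisfies.
This fraction converges as $N$ grows, and both the limit and a rate of convergence can be computed from the sentence.
The result holds for any number of unary predicates, arbitrary linear terms and arbitrary arithmetic guards.
It also holds when the predicates are maximized and minimized in any pattern of alternation, provided that this happens outside the fractions.

On the other hand, uninterpreted constants rule out every nontrivial approximation.
For $\exists^*\forall^*$-sentences with one unary predicate and bounded universal quantifiers, and for every $\eps>0$, no algorithm separates the satisfiable sentences from those of which every interpretation satisfies at most an $\eps$-fraction of the instances.

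Finally, we discuss what the two results mean for specifications of arrays.
\end{abstract}

\section{Introduction}\label{sec:intro}

The first-order theory of the natural numbers with addition has been known to be decidable since Presburger's work of 1929 \cite{Presburger}.
One uninterpreted unary predicate destroys this property, as was shown by Putnam \cite{Putnam} and by Downey \cite{Downey}.
Halpern \cite{Halpern} proved that validity is then $\Pi^1_1$-complete, and Speranski \cite{Speranski} showed that alternating quantifiers over predicates reach every level of the analytical hierarchy.
In 2017 Horbach, Voigt and Weidenbach \cite{HVW} established undecidability for purely universal sentences with two variables per clause.
They inferred that many logics used in verification must rely on heuristics or on strong syntactic restrictions.

Their encoding stores the $i$-th configuration of a two-counter machine at a position proportional to $4^i$.
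An interpretation that contains the initial configuration and nothing else is not a model, but it violates only a vanishing fraction of the ground instances of each clause.
This raises the question whether the undecidability is robust.
A universal sentence describes an infinite system of Boolean constraints.
We cannot decide whether all of them can be satisfied.
Can we determine how large a fraction can be satisfied?
For finite constraint systems the PCP theorem \cite{ALMSS} says that approximation is as hard as exact satisfiability, so one might expect a negative answer.

The main part of the present paper gives a positive answer, and does so for a second-order language.
The basic objects of this language are \emph{densities} $\Pr_{\bar x}[\psi\mid\Lambda]$.
Here $\Lambda$ is a formula of Presburger arithmetic, and $\psi$ is a Boolean combination of such formulas and of atoms $P(t)$ with $P$ unary.
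At scale $N$ the density denotes the fraction of the solutions of $\Lambda$ below $N$ that satisfy $\psi$.
Densities may be combined by arithmetic operations and by the set quantifiers $\sup_P$ and $\inf_P$, nested arbitrarily.
Set quantifiers do not occur inside densities, and there are no uninterpreted symbols other than unary predicates.
We prove that \emph{the value of every closed expression converges as $N\to\infty$, and that the limit and a rate of convergence are computable from the expression} (Theorem~\ref{thm:main}).
In particular, for every $\eps>0$ an algorithm separates the satisfiable universal sentences from those that force an $\eps$-fraction of violations in the limit (Corollary~\ref{cor:universal}).

Our second result shows that the PCP phenomenon does appear as soon as uninterpreted constants are admitted.
We reduce the halting problem to $\exists^*\forall^*$-sentences with a single unary predicate whose universal variables are bounded by the existential ones.
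If the machine halts, the sentence has a model.
Otherwise every interpretation satisfies at most an $\eps$-fraction of the instances (Theorem~\ref{thm:gap}).
Thus the prefixes $\forall^*$ and $\exists^*\forall^*$, which are both undecidable in the exact sense, lie on opposite sides of the boundary for approximation.

The closest earlier results we know come from additive combinatorics.
Graham, Spencer and Witsenhausen \cite{GSW} determined the maximal density of sets that avoid a pattern $\{a_1x,\ldots,a_rx\}$.
Croot \cite{Croot} proved that the least density of three-term progressions in subsets of $\Int/p\Int$ of given density converges along the primes.
Candela and Sisask \cite{CS} extended this to all systems of pairwise independent homogeneous linear forms, using higher-order Fourier analysis as we do.
These results concern a single optimization.
None of them covers the joint occurrence of $P(x)$, $P(x+1)$ and $P(2x)$, on which the encoding in \cite{HVW} rests.
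Moreover, convergence by itself does not yield an algorithm.
On the logical side, Yang \cite{Yang} decides probability logics with unary predicates, but without equality and function symbols.
For tests on permutations of finite sets, inapproximability is a deep result of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}.
The test behind Theorem~\ref{thm:gap} is much simpler, and it reads only single bits at linear addresses.

Our algorithm translates set quantifiers into quantifiers over the ordered field of real numbers, where Tarski's procedure eliminates them.
The translation relies on two analytic results with effective bounds: the inverse theorem for the Gowers norms \cite{GTZ,Manners,LSS} and the equidistribution theorem of Green and Tao \cite{GT12}.
We state them in Section~\ref{sec:prelim}.
Section~\ref{sec:main} develops the algorithm, Section~\ref{sec:constants} treats uninterpreted constants, and Section~\ref{sec:verification} discusses arrays.

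\section{Preliminaries}\label{sec:prelim}

We write $[N]:=\{0,\ldots,N-1\}$ and $\Int_m:=\Int/m\Int$, and $\E$ denotes the average over a finite set.
Error parameters are positive rationals.
Constants hidden in $O(\cdot)$ and thresholds hidden in the phrase ``for large $N$'' are always \emph{computable} from the data fixed at that point.
They never depend on $N$ or on an interpretation.

\subsection{Density expressions}

\emph{Terms} are built from variables, $0$, $1$ and $+$.
An \emph{arithmetic formula} is a first-order formula over $\langle 0,1,+,\le\rangle$, interpreted in $\Nat$.
An \emph{interpretation} $\cI$ assigns a subset of $\Nat$ to each unary predicate symbol.

A \emph{density} has the form $\Pr_{\bar x}[\psi\mid\Lambda]$ with $\bar x=x_1,\ldots,x_k$.
The \emph{guard} $\Lambda$ is an arithmetic formula, and $\psi$ is a Boolean combination of arithmetic formulas and atoms $P(t)$.
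All their free variables are among $\bar x$.
We put
\[ \val_N\bigl(\Pr\nolimits_{\bar x}[\psi\mid\Lambda],\cI\bigr):=
 \frac{\#\{\bar a\in[N]^k : \cI\models\Lambda(\bar a)\wedge\psi(\bar a)\}}{\#\{\bar a\in[N]^k : \Nat\models\Lambda(\bar a)\}} ~,\]
where $0/0:=1$.
\emph{Expressions} are built from densities and rational numbers, which we call \emph{leaves}, by means of $e+e'$, $e\cdot e'$, $\max(e,e')$ and $\sup_P e$.
The function $\val_N$ extends to expressions in the obvious way, with $P$ ranging over all subsets of $\Nat$.
The operations $\min$ and $\inf_P$ are defined using multiplication by $-1$.
An expression is \emph{closed} if all its predicate symbols are bound.
Its value $\val_N(e)$ is then a computable rational, since only $O(N)$ positions of each predicate matter.

The values of an expression are $O(1)$.
If the value of every leaf is perturbed by at most $\eta\le 1$ under every interpretation, then the value of the expression changes by $O(\eta)$.
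We use this without further mention.

Every universal sentence can be written as $\varphi=\bigwedge_i\forall\bar x_i.\,\Lambda_i\rightarrow\psi_i$, if necessary with trivial guards.
With a sentence in this form, whose predicate symbols are $\bar P$, we associate
\[ f_\varphi:=\min_i\,\Pr\nolimits_{\bar x_i}[\psi_i\mid\Lambda_i]\qquad\text{and}\qquad e_\varphi:=\sup\nolimits_{\bar P}f_\varphi ~.\]
By K\H{o}nig's lemma, $\varphi$ is satisfiable if and only if $\val_N(e_\varphi)=1$ for all $N$.
Each conjunct is measured relative to its own guard, so ground facts and conjuncts guarded by equations keep their full weight.

\begin{proposition}[\cite{GS,ES,Ito}]\label{prop:semilinear}
Every subset of $\Nat^k$ defined by an arithmetic formula is a finite disjoint union of sets $\{b+By : y\in\Nat^d\}$, where $d\ge0$, $b\in\Nat^k$, and $B\in\Nat^{k\times d}$ has rank $d$.
\end{proposition}
Such a decomposition can be found by enumeration, since its correctness is an arithmetic sentence.

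A subset of $\Real^n$ is \emph{semialgebraic} if it is given by a first-order formula over $\langle 0,1,+,\cdot,\le\rangle$.
Quantifiers can be eliminated effectively from such formulas \cite{Tarski}.
A map is semialgebraic if its graph is.
A \emph{box} is a finite product of closed bounded intervals with rational endpoints.

\subsection{Uniformity norms}

Let $s\ge2$. The \emph{Gowers norm} of $g:\Int_m\to\Cplx$ is defined by
\[ \|g\|_{U^s}^{2^s}:=\E_{n\in\Int_m,\;h\in\Int_m^s}\prod_{\omega\in\{0,1\}^s}g_\omega(n+\omega\cdot h) ~,\]
where $g_\omega$ is $g$ or $\overline g$ according to whether $\omega$ has an even or an odd number of ones.
It is a norm, and it does not change when $g$ is multiplied by a character of $\Int_m$.
For arbitrary functions $g_\omega$ the right-hand side is at most $\prod_\omega\|g_\omega\|_{U^s}$ in absolute value.
This is the Gowers--Cauchy--Schwarz inequality \cite{Gowers}.

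\begin{proposition}[generalized von Neumann theorem, see \cite{GT10,GW}]\label{prop:neumann}
Let $p$ be prime, and let $\ell_1,\ldots,\ell_m:\Int_p^d\to\Int_p$ be affine forms whose linear parts are nonzero and pairwise nonproportional.
If $s\ge m-1$ and $g_1,\ldots,g_m:\Int_p\to\Cplx$ are bounded by $1$, then
$|\E_z\prod_j g_j(\ell_j(z))|\le\min_j\|g_j\|_{U^s}$.
\end{proposition}

The \emph{dual function} of $g:\Int_p\to[-1,1]$ is $\cD g(n):=\E_h\prod_{\omega\ne0}g(n+\omega\cdot h)$.
It is bounded by $1$, and with $\langle g,g'\rangle:=\E_{n\in\Int_p}g(n)g'(n)$ we have $\langle g,\cD g\rangle=\|g\|_{U^s}^{2^s}$.
As in \cite[Lemma~6.3]{GT08}, all $g,g_1,\ldots,g_k:\Int_p\to[-1,1]$ with $k\ge 0$ satisfy
\begin{equation}\label{eq:dual}
 |\langle g,\;\cD g_1\cdots\cD g_k\rangle|\le\|g\|_{U^s} ~.
\end{equation}
To see this, replace the variable $h_i$ in $\cD g_i$ by $h_i+h$ and average over $h$.
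For fixed $h_1,\ldots,h_k$, apply the Gowers--Cauchy--Schwarz inequality to $g$ and the functions $n\mapsto\prod_i g_i(n+\omega\cdot h_i)$, $\omega\neq0$.

\subsection{Nilmanifolds}

We follow \cite{GT12}.
A \emph{nilmanifold} is the quotient $G/\Gamma$ of a connected, simply connected nilpotent Lie group by a lattice.
It is given to an algorithm by the rational structure constants of a \emph{Mal'cev basis} $X_1,\ldots,X_n$ of the Lie algebra.
This means that each final segment of the basis spans an ideal, that every element of $G$ is uniquely of the form $\exp(t_1X_1)\cdots\exp(t_nX_n)$, and that $\Gamma$ consists of the elements with integer \emph{coordinates} $t_i$.
In coordinates, the group operations are polynomials with rational coefficients.
Whether the integer points form a subgroup is decidable, and so Mal'cev bases can be recognized.

A map $h:\Int^d\to G$ is \emph{polynomial of degree at most $D$} if its coordinates are real polynomials of degree at most $D$.
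We identify $h$ with its vector of coefficients.
A \emph{character} is a continuous homomorphism $\chi:G\to\Real$ with $\chi(\Gamma)\subseteq\Int$.
It is a linear form in the coordinates with integer coefficients.

Lipschitz norms include the supremum norm and refer to the metric of \cite[Definition~2.2]{GT12}, which on bounded sets is effectively comparable with the distance between coordinates.
A real function on the product of a box and $G/\Gamma$ is \emph{computable} if it is computable in coordinates, in the sense of computable analysis.
By compactness such a function has a computable modulus of continuity.
Hence it can be approximated uniformly by functions with computably bounded Lipschitz norm.
Its integral over $G/\Gamma$ with respect to the invariant probability measure is the integral over $[0,1]^n$ in coordinates, and is computable too.

\begin{proposition}[inverse theorem, Theorem~1.2 in \cite{LSS}; see also \cite{GTZ,Manners}]\label{prop:inverse}
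From $s$ and $\eps$ one can compute $M$ with the following property.
Let $p\ge2^sN$, let $g:[N]\to[-1,1]$ be extended by zero to $\Int_p$, and suppose $\|g\|_{U^s}\ge\eps$.
Then
\[ |\E_{n\in[N]}\,g(n)F(h(n)\Gamma)|\ge 1/M \]
for some nilmanifold $G/\Gamma$ of dimension at most $M$ with structure constants of height at most $M$, some polynomial map $h:\Int\to G$ of degree less than $s$, and some $F:G/\Gamma\to\Cplx$ of Lipschitz norm at most $M$.
\end{proposition}

\begin{proposition}[Theorem~8.6 in \cite{GT12}, case of equal sides, as proved in \cite{GTerr}]\label{prop:equi}
From $G/\Gamma$, $d$, $D$ and $\delta$ one can compute $M$ such that, for every $N$ and every polynomial map $h:\Int^d\to G$ of degree at most $D$, one of the following holds.
\begin{enumerate}[label=(\alph*)]
 \item $|\E_{z\in[N]^d}F(h(z)\Gamma)-\int_{G/\Gamma}F|\le\delta\|F\|_{\mathrm{Lip}}$ for all Lipschitz functions $F$.
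 \item There is a character $\chi\ne0$ with coefficients bounded by $M$ such that, for every multi-index $i$, the coefficient of $z^i$ in $\chi\circ h$ is within $MN^{-|i|}$ of an integer.
\end{enumerate}
\end{proposition}

In \cite{GT12} polynomial maps are taken relative to a filtration.
To obtain our formulation, pass to a Mal'cev basis through the lower central series and repeat each term of that series as often as the degree of $h$ in the new coordinates.
Multiplying $\chi$ by a factorial converts the binomial coefficients used there into monomial ones.
Both sources state their bounds with implied constants that depend on degrees and dimensions.
The proofs are finitary and these constants are effective, which is why $M$ is computable.
We need this for the algorithm, though not for the mere existence of limits.

\section{Computing the value of a density expression}\label{sec:main}

\subsection{Informal description of the algorithm}

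We call the argument of a predicate an \emph{address}.
Proposition~\ref{prop:neumann} controls a density only if its addresses point in different directions, which fails for $x$, $x+1$ and $2x$.
Our first task is therefore to rearrange the memory.
We pack the bits of a predicate into words of bounded length in such a way that, for most $x$, the bits at $x$, $x+1$, $2x$ and so on lie in the same word.
Afterwards each density reads words at addresses with pairwise different directions.

Next we show that the value of every subexpression is continuous in a Gowers norm, however many set quantifiers it contains.
By the inverse theorem, each set quantifier can then be restricted to randomized choices whose probabilities have the form $F(h(n)\Gamma)$.
Such a choice is described by finitely many real parameters, whose number does not depend on $N$.

Good parameters may depend on $N$ in a delicate way.
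For instance, $\cos(2\pi\theta n^2)$ behaves differently on $[N]$ for $\theta=N^{-2}$, for $\theta=N^{-1}$ and for $\theta=\sqrt2$.
We make no attempt to classify these regimes.
Instead we show that, up to a small error, the value is a semialgebraic function of the parameters \emph{and of $N$}.
The parameters can then be eliminated, and what remains is a semialgebraic step function of $N$, which is eventually constant.

\subsection{Eliminating guards and ground atoms}

We temporarily admit a new kind of leaf. A \emph{count} has the value
\[ N^{-d}\cdot\#\{y\in\Int^d\cap NK:\cI\models\beta(y)\} ~.\]
Here $d\ge1$, the set $K\subseteq[0,1]^d$ is a rational polytope, and $\beta$ is a Boolean combination of atoms $P(\ell(y))$ in which each $\ell$ is a nonconstant affine form with coefficients in $\Nat$.

\begin{lemma}\label{lem:counts}
From a closed expression $e$ one can compute a closed expression $e_1$ whose leaves are rationals and counts, such that $\val_N(e)=\val_N(e_1)+O(1/N)$.
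\end{lemma}
\begin{proof}
Consider a density. Split its guard according to the truth values of the arithmetic constituents of $\psi$, and decompose each part by Proposition~\ref{prop:semilinear}.
On a piece $b+B\Nat^d$ the formula $\psi$ becomes a Boolean combination of atoms $P(\ell(y))$.
The columns of $B$ are nonzero, so $K:=\{y\ge0:By\le(1,\ldots,1)\}$ is contained in $[0,1]^d$.
It has positive rational volume.
Up to $O(N^{d-1})$ exceptions, $b+By\in[N]^k$ is equivalent to $y\in NK$, and there are $\operatorname{vol}(K)N^d+O(N^{d-1})$ such $y$.
Hence only the pieces of largest dimension matter.
If this dimension is positive, the density is, up to $O(1/N)$, a rational linear combination of counts in which constant addresses are still allowed.
If the guard has finitely many solutions, the density is for large $N$ a fixed function of finitely many ground atoms.

Let all constant addresses be smaller than $b_0$.
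Replace each quantifier $\sup_P$ by a maximum, over the $2^{b_0}$ choices of $P\cap[b_0]$, of the supremum over the sets $P$ that agree with that choice.
In each branch replace the ground atoms of $P$ by their truth values.
A nonconstant form takes any given value at no more than $(N+1)^{d-1}$ points of $\Int^d\cap NK$.
Consequently,
\begin{equation}\label{eq:change}
 \text{changing a predicate at $n$ positions changes a count by } O(n/N).
\end{equation}
So the requirement that $P$ agree with the chosen bits can be dropped at cost $O(1/N)$.
\end{proof}

\subsection{Making the addresses independent}

The next lemma is an explicit instance of the hyperfiniteness of amenable group actions \cite{OW}.
Its proof uses the idea of min-wise hashing \cite{Broder}.
Step functions have finitely many steps and rational breakpoints.

\begin{lemma}\label{lem:multiplier}
From an integer $A\ge1$ and $\eta<1$ one can compute a step function $\sigma:[0,\infty)\to\{1,2,\ldots\}$ such that all $t\in[0,A]$ outside a set of measure at most $\eta$ satisfy
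\[ a\cdot\sigma(at)=\sigma(t)\qquad\text{for }a=1,\ldots,A ~.\]
\end{lemma}
\begin{proof}
Put $\eta':=\eta/(2A^2)$ and let $S$ be the set of divisors of $(A!)^r$.
The exponent vectors of the elements of $S$ form a rectangular grid whose sides grow with $r$, and multiplication by $a\le A$ shifts this grid by a fixed vector.
So we can choose $r$ with $|S\cap aS|\ge(1-\eta')|S\cup aS|$ for all $a\le A$.

Partition $[0,\infty)$ into finitely many rational intervals such that, for each $t\in[\eta/2,A]$, the points $tu$ with $u\in\bigcup_{a\le A}aS$ lie in different intervals.
This is possible because these points are bounded and at least $\eta/2$ apart.
Rank the intervals in a uniformly random order.
Let $\sigma(t)$ be the $u\in S$ for which $tu$ lies in the interval of lowest rank, with ties going to the smallest $u$.

Fix $t\in[\eta/2,A]$ and $a\le A$.
Then $t\sigma(t)$ is the point of lowest rank in $tS$, and $at\sigma(at)$ is the point of lowest rank in $t\cdot aS$.
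They coincide if the point of lowest rank in $t(S\cup aS)$ belongs to $t(S\cap aS)$, which has probability at least $1-\eta'$.
The expected measure of the exceptional set is therefore at most $\eta/2+A^2\eta'=\eta$.
We find a suitable order by trying all of them.
\end{proof}

A \emph{reduced leaf} has the value
\[ \E_{z\in[N]^d}\;W(z/N)\cdot\mathbf 1[\cI\models\beta(z)] ~.\]
Here $W:\Real^d\to[0,1]$ is continuous, is piecewise linear with rational data, and vanishes outside $[0,1]^d$.
The formula $\beta$ is as in a count, but \emph{distinct addresses in $\beta$ have nonproportional linear parts}.
Several predicates may be read at the same address.

\begin{lemma}\label{lem:reduced}
From a closed expression $e$ and $\eps$ one can compute a closed expression $e_2$ whose leaves are rationals and reduced leaves, such that $|\val_N(e)-\val_N(e_2)|\le\eps$ for large $N$.
\end{lemma}
\begin{proof}
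We start from $e_1$.
Write each address as $a\lambda(y)+b$, where $a\ge1$ and $\lambda$ is a linear form whose coefficients lie in $\Nat$ and have greatest common divisor $1$.
Two such forms $\lambda$ are equal or nonproportional.
Let $A$ bound all the numbers $a$ and $b$ and the values of all the forms $\lambda$ on $[0,1]^d$.
For a small $\eta$ take $\sigma$ from Lemma~\ref{lem:multiplier}, let $u_{\max}$ be its largest value, and choose a prime $L>A^2u_{\max}/\eta$.

For every predicate symbol $P$ we introduce symbols $P_{u,r}$, where $u$ is a value of $\sigma$ and $r\in[L]$.
For fixed $N$ we let them represent $P$ by the rule
\begin{equation}\label{eq:readdress}
 P(n)\;:\Longleftrightarrow\;P_{u,r}(n'),\qquad\text{where } u=\sigma(n/N)\text{ and } un=Ln'+r ~.
\end{equation}
The map $n\mapsto(u,r,n')$ is injective, so every set $P$ is represented.
We may thus replace $\sup_P$ by a block of suprema over the $P_{u,r}$ without changing any value.

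Call $n\le AN$ \emph{regular} if, with $u:=\sigma(n/N)$,
\begin{enumerate}[label=(\roman*)]
 \item $a\cdot\sigma((an+b)/N)=u$ whenever $1\le a\le A$ and $0\le b\le A$, and
 \item $(un\bmod L)<L-Au_{\max}$.
\end{enumerate}
Condition (i) can fail only if $n/N$ is exceptional for Lemma~\ref{lem:multiplier}, or if a breakpoint of $\sigma$ lies between $an/N$ and $(an+b)/N$.
This happens for at most $\eta N+O(1)$ values of $n$.
On each step of $\sigma$, multiplication by $u$ permutes the residues modulo $L$, so (ii) fails for at most $\eta N+O(1)$ values as well.
For large $N$ there are thus at most $3\eta N$ irregular numbers.

If $n$ is regular, the position $an+b$ has the multiplier $u/a$, and $(u/a)(an+b)=un+ub/a$.
By (ii), rule \eqref{eq:readdress} gives
\begin{equation}\label{eq:word}
 P(an+b)\;\Longleftrightarrow\;P_{u/a,\;(un\bmod L)+ub/a}\bigl(\lfloor un/L\rfloor\bigr) ~.
\end{equation}
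The address on the right depends on neither $a$ nor $b$.
In each count, replace every atom $P(a\lambda(y)+b)$ by the right-hand side of \eqref{eq:word} for $n=\lambda(y)$, or by \emph{false} where no such symbol exists.
Each irregular number is a value of $\lambda$ at no more than $(N+1)^{d-1}$ points.
So for large $N$ the count changes by at most $c\eta$, where $c$ depends only on $e_1$.

Now cut $K$ into finitely many rational polyhedral pieces $K'$ on which all the functions $\sigma\circ\lambda$ are constant.
Split further by writing $y=Lz+y_0$ with $y_0\in[L]^d$.
For fixed $K'$ and $y_0$ the predicate symbols in \eqref{eq:word} are fixed, and all atoms that came from the same $\lambda$ have the same address
\[ u\lambda(z)+\lfloor u\lambda(y_0)/L\rfloor ~.\]
Different forms $\lambda$ give nonproportional linear parts.
Up to $O(N^{d-1})$ points, $z$ ranges over $\Int^d\cap NK'/L$.
Finally, approximate the indicator function of each $K'/L$ in $L^1$ by a weight $W$, so closely that the total error over all pieces is at most $\eta$ for large $N$.

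Every count has now been replaced by a sum of reduced leaves, with error at most $(c+1)\eta$.
It remains to choose $\eta$ small in terms of $e_1$ and $\eps$.
\end{proof}

\subsection{Fractional interpretations}\label{sec:fractional}

Fix an expression $e_2$ as in Lemma~\ref{lem:reduced}, with its bound symbols renamed apart.
Choose an integer $C\ge1$ such that all addresses map $[N]^d$ into $[CN]$.
Let $s\ge2$ be at least the number of addresses in any leaf.
For each $N$ choose a prime $p$ with $2^sCN<p\le2^{s+1}CN$.
Functions on $[CN]$ are extended by zero to $\Int_p$, and $\|\cdot\|$ denotes the norm $U^s$ on $\Int_p$.

A \emph{color} for a subexpression $f$ of $e_2$ is an assignment of truth values to the predicate symbols that are quantified above $f$.
A \emph{fractional interpretation} for $f$ is a family $\mu$ of functions $\mu_c:[CN]\to[0,1]$, one for each color, with $\sum_c\mu_c=1$.
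Ordinary interpretations correspond to the $\{0,1\}$-valued families.
We put $\|\mu-\mu'\|:=\max_c\|\mu_c-\mu'_c\|$.
A family $\kappa$ of functions $\kappa_c:[CN]\to[0,1]$ extends $\mu$ to one more symbol by
\[ (\mu*\kappa)_{c,1}:=\mu_c\kappa_c ~,\qquad(\mu*\kappa)_{c,0}:=\mu_c(1-\kappa_c) ~.\]

We define the fractional value $V_N(f,\mu)$ by recursion.
For a reduced leaf with distinct addresses $\ell_1,\ldots,\ell_m$ it is
\begin{equation}\label{eq:leaf}
 \E_{z\in[N]^d}\;W(z/N)\sum_{(c_1,\ldots,c_m)}\;\prod_{j=1}^m\mu_{c_j}(\ell_j(z)) ~,
\end{equation}
where the sum ranges over the colorings of the addresses that make $\beta$ true.
Rationals, sums, products and maxima have their usual meaning, and
\[ V_N(\sup\nolimits_Pf,\mu):=\sup\nolimits_\kappa V_N(f,\mu*\kappa) ~.\]

The following lemma is the boosting argument of Trevisan, Tulsiani and Vadhan \cite{TTV}.
For $\rho>0$ let $k:=\lceil\rho^{-2}\rceil$ and $\Phi_\rho(x_1,\ldots,x_k):=y_k$, where $y_0:=0$ and $y_i$ is the point of $[0,1]$ nearest to $y_{i-1}+\rho x_i$.

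\begin{lemma}\label{lem:boost}
Let $\cF$ be a set of functions $[CN]\to[-1,1]$ that contains $0$.
Suppose that for every $g:[CN]\to[-1,1]$ with $\|g\|>\eps$ there is $\nu\in\cF$ with $\langle g,\nu\rangle\ge\rho$.
Then for all $w,\kappa:[CN]\to[0,1]$ there are $\nu_1,\ldots,\nu_k\in\cF$ with
\[ \|w\cdot(\kappa-\Phi_\rho(\nu_1,\ldots,\nu_k))\|\le\eps ~.\]
\end{lemma}
\begin{proof}
Start with $\tau_0:=0$.
As long as $\|w(\kappa-\tau_{i-1})\|>\eps$, choose $\nu_i\in\cF$ with $\langle w(\kappa-\tau_{i-1}),\nu_i\rangle\ge\rho$, and let $\tau_i$ be $\tau_{i-1}+\rho\nu_i$ truncated to $[0,1]$.
Truncation does not increase the distance to $\kappa$, so
\[ \E\,w(\kappa-\tau_i)^2\le\E\,w(\kappa-\tau_{i-1})^2-2\rho^2+\rho^2 ~.\]
This quantity is nonnegative and initially at most $1$.
Hence the process stops after at most $k$ steps. Take the remaining $\nu_i$ to be $0$.
\end{proof}

Part (a) of the next lemma is what allows set quantifiers to alternate.
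An analogue for graphs was used by Lov\'asz and Vesztergombi \cite{LV}.

\begin{lemma}\label{lem:lift}
Let $w,w',\kappa$ range over functions $[CN]\to[0,1]$.
\begin{enumerate}[label=(\alph*)]
 \item From $\eps$ one can compute $\delta$, independent of $N$, such that $\|w-w'\|\le\delta$ implies $\|w\kappa-w'\kappa'\|\le2\eps$ for some $\kappa':[CN]\to[0,1]$.
 \item There is $\kappa':[CN]\to\{0,1\}$ with $\|w\kappa-w\kappa'\|^{2^s}\le4^s/p$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply Lemma~\ref{lem:boost} to the set of dual functions, restricted to $[CN]$, with $\rho:=\eps^{2^s}$.
This gives $\kappa'=\Phi_\rho(\cD g_1,\ldots,\cD g_k)$ with $\|w\kappa-w\kappa'\|\le\eps$.
It remains to bound $g_0:=(w-w')\kappa'$. We have
\[ \|g_0\|^{2^s}=\langle w-w',\;\cD g_0\cdot\Phi_\rho(\cD g_1,\ldots,\cD g_k)\rangle ~.\]
Compute a rational polynomial that is within $\rho/2$ of $x_0\Phi_\rho(x_1,\ldots,x_k)$ on $[-1,1]^{k+1}$.
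Let $M\ge1$ bound the sum of the absolute values of its coefficients.
By \eqref{eq:dual} we get $\|g_0\|^{2^s}\le\rho/2+M\delta$.
Thus $\delta:=\rho/(2M)$ ensures $\|g_0\|\le\eps$.

(b) Independently for each $n$, set $\kappa'(n)=1$ with probability $\kappa(n)$.
In the definition of $\|w(\kappa-\kappa')\|^{2^s}$, a product has expectation zero unless two of the points $n+\omega\cdot h$ coincide.
This happens for at most a fraction $4^s/p$ of all $h$.
\end{proof}

\begin{lemma}\label{lem:continuity}
For every subexpression $f$ and every $\eps$ one can compute $\delta$ such that the following holds for large $N$.
\begin{enumerate}[label=(\alph*)]
 \item If $\|\mu-\mu'\|\le\delta$, then $|V_N(f,\mu)-V_N(f,\mu')|\le\eps$.
 \item If $\mu$ corresponds to an ordinary interpretation $\cI$, then $|V_N(f,\mu)-\val_N(f,\cI)|\le\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $f$. Sums, products and maxima are immediate, since all values are $O(1)$.

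(a) For a leaf, telescoping writes the difference as a sum of $O(1)$ terms
\[ \E_{z\in[N]^d}W(z/N)\prod_jg_j(\ell_j(z))=(p/N)^d\;\E_{z\in\Int_p^d}\widetilde W(z/p)\prod_jg_j(\ell_j(z)) ~.\]
Here all $g_j$ are bounded by $1$, one of them has norm at most $\delta$, and $\widetilde W(t):=W(pt/N)$ for $t\in[0,1)^d$.
As $p/N=O(1)$, the function $\widetilde W$ has Lipschitz constant $O(1)$ on the torus $(\Real/\Int)^d$.
By Fej\'er's theorem it is within any given $\eta$ of a trigonometric polynomial whose coefficients have absolute sum at most a computable $M(\eta)$.

Each monomial of this polynomial is a function $\exp(2\pi i\,\xi\cdot z/p)$.
If the form $\xi\cdot z$ is a multiple modulo $p$ of the linear part of some $\ell_j$, we absorb the monomial into $g_j$, which does not change $\|g_j\|$.
Otherwise we regard it as a function of one additional form.
For large $N$ the linear parts of the $\ell_j$ remain nonzero and nonproportional modulo $p$.
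Proposition~\ref{prop:neumann} now bounds the difference by $O(\eta+M(\eta)\delta)$. Choose first $\eta$ and then $\delta$.

For $\sup_Pf$, let $\kappa$ be given and apply Lemma~\ref{lem:lift}(a) to $\mu_c,\mu'_c,\kappa_c$ for each color $c$.
If $\delta$ is small enough, we obtain $\kappa'$ such that $\|\mu*\kappa-\mu'*\kappa'\|$ is as small as the induction hypothesis for $f$ requires.
Hence $V_N(\sup_Pf,\mu')\ge V_N(\sup_Pf,\mu)-\eps$, and the reverse inequality is symmetric.

(b) For leaves the two values are equal.
For $\sup_Pf$, the $\{0,1\}$-valued families $\kappa$ produce exactly the extensions of $\cI$ by an interpretation of $P$ on $[CN]$.
By Lemma~\ref{lem:lift}(b) and part (a), restricting the supremum to these families changes it by at most $\eps/2$ for large $N$.
Now apply the induction hypothesis with $\eps/2$.
\end{proof}

\subsection{Using the real field to evaluate averages}

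Let $\Theta$ be a box.
We call a real function $T(\theta,N)$ of $\theta\in\Theta$ and an integer $N\ge1$ \emph{tame} if an algorithm does the following.
Given $\eps$, it returns a number $N_0$ and a partition of $\Theta\times[1,\infty)$ into finitely many semialgebraic sets, each labeled with a rational.
For all $\theta$ and all $N\ge N_0$, the value $T(\theta,N)$ must be within $\eps$ of the label of $(\theta,N)$.
Whenever we assert tameness, this algorithm is obtained effectively from the description of $T$.

Three closure properties follow directly from the definition.
\begin{enumerate}[label=(T\arabic*)]
 \item A computable function of $\theta$ alone is tame. Indeed, we can cut $\Theta$ into small boxes.
 \item Sums, products and maxima of tame functions are tame. So is the supremum of a tame function over some of the coordinates of $\theta$, because the largest label attained is first-order definable.
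 \item Suppose that from $\eps$ we can compute a finite semialgebraic partition of $\Theta\times[1,\infty)$ and, for each part, a tame function $T'$ and a semialgebraic map $\theta'$ into the box of $T'$, such that $|T(\theta,N)-T'(\theta'(\theta,N),N)|\le\eps$ on that part for large $N$. Then $T$ is tame.
\end{enumerate}

The next proof follows the factorization method of Green and Tao \cite{GT12}.
The point is that all its case distinctions can be made semialgebraic in the coefficients and in $N$.

\begin{lemma}\label{lem:tame}
Let $G/\Gamma$ be a nilmanifold, $\Theta$ a box, and $H$ a box of polynomial maps $\Int^d\to G$ of degree at most $D$.
Let $q\ge1$, and let $F_r:\Theta\times[0,1]^d\times G/\Gamma\to\Real$ be computable for each $r\in[q]^d$.
Then
\[ T(\theta,h,N):=\E_{z\in[N]^d}\;F_{z\bmod q}\bigl(\theta,\,z/N,\,h(z)\Gamma\bigr) \]
is tame on the box $\Theta\times H$.
\end{lemma}
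\begin{proof}
We use induction on $\dim G$, with all other data arbitrary, and verify the hypothesis of (T3).
By (T1) the function
\[ I(\theta):=\E_{r\in[q]^d}\int_{[0,1]^d}\int_{G/\Gamma}F_r(\theta,t,x)\,dx\,dt \]
is tame.

Let $\eps$ be given. Choose a large multiple $J$ of $q$ and put $N':=\lfloor N/J\rfloor$.
Up to $O(N^{d-1})$ points, $[N]^d$ is a disjoint union of $J^d$ grids $z_0+q[N']^d$.
On each grid $z\bmod q$ is constant, and each coordinate of $z/N$ varies by at most $q/J$.
Apply Proposition~\ref{prop:equi} with a small $\delta$ to each of the maps $z\mapsto h(z_0+qz)$ on $[N']^d$.
From the $F_r$ and $\eps$ we can compute $J$ and $\delta$ such that, for large $N$, alternative (a) on all grids implies $|T(\theta,h,N)-I(\theta)|\le\eps$.

Suppose instead that alternative (b) holds on some grid.
Then $\chi(h(z_0+qz))$ is the sum of an integer polynomial and a polynomial whose coefficient of $z^i$ is $O(N^{-|i|})$ for every $i$, both of degree at most $D$.
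Substitute $(z-z_0)/q$ for $z$ and multiply by $q^D$.
Since $z_0\in[N]^d$, we obtain a decomposition of the same kind for $q^D\chi(h(z))$.
We can therefore compute $M$ such that, for large $N$, we have $|T(\theta,h,N)-I(\theta)|\le\eps$ unless the following holds.
There are a character $\chi\ne0$ with coefficients bounded by $M$ and a polynomial $k\in\Int[z]$ of degree at most $D$ such that
\begin{equation}\label{eq:obstruction}
 \text{all coefficients of } u(t):=(\chi\circ h-k)(Nt)\text{ lie in }[-M,M] ~.
\end{equation}
As $H$ is bounded, only finitely many pairs $(\chi,k)$ can occur, and we can compute a finite list that contains them.
For each pair, \eqref{eq:obstruction} is a semialgebraic condition on $(h,N)$.
Partition the parameter space according to the first pair on the list that satisfies it.
On the part where no pair does, we use $I$.
This completes the proof if $\dim G=0$, as there is no nonzero character in that case.

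Now fix a pair $(\chi,k)$ and assume \eqref{eq:obstruction}.
Choose a basis vector $X_j$ with $b:=\chi(\exp X_j)\ne0$, and write $g^t:=\exp(tX_j/b)$.
Then $\chi(g^t)=t$ and $g^b\in\Gamma$.
Define $h'$ by
\[ h(z)=g^{u(z/N)}\;h'(z)\;g^{k(z)} ~.\]
Since $u(z/N)=\chi(h(z))-k(z)$, the map $h'$ takes values in $G':=\ker\chi$, which is a rational subgroup of dimension $\dim G-1$.
Put $q':=q|b|$ and $\gamma_r:=g^{k(r)}$ for $r\in[q']^d$.
As $k$ has integer coefficients, $g^{k(z)}\Gamma=\gamma_r\Gamma$ whenever $z\equiv r\pmod{q'}$.

The elements $\gamma_r$ have rational coordinates, so each $\gamma_r\Gamma\gamma_r^{-1}$ is commensurable with $\Gamma$.
Hence $G'$ has a lattice $\Gamma'$ contained in all these groups, with a Mal'cev basis consisting of rational combinations of the $X_i$ (see \cite[Appendix~A]{GT12}).
We find such a basis by enumeration, checking the inclusions on generators.
In the new coordinates, $h'$ has computably bounded degree, and its coefficients are rational polynomials in those of $h$.
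In particular, $h'$ lies in a computable box $H'$.

Regard the coefficients of $u$ as additional parameters in $[-M,M]$, and put
\[ F'_r(\theta,u,t,x\Gamma'):=F_{r\bmod q}\bigl(\theta,\,t,\,g^{u(t)}x\gamma_r\Gamma\bigr)\qquad(r\in[q']^d,\ x\in G') ~.\]
These functions are well defined by the choice of $\Gamma'$, and they are computable.
The associated average $T'$ on $G'/\Gamma'$ is tame by induction.
By construction $T(\theta,h,N)=T'(\theta,u,h',N)$, and $(u,h')$ depends semialgebraically on $(h,N)$.
So (T3) applies.
\end{proof}

\subsection{Eliminating the set quantifiers}

A \emph{nilfamily} is a family of functions $\nu_\theta(n)=F(\theta,h_\theta(n)\Gamma)$ on $\Int$.
Here $\theta$ ranges over a box, $F$ is computable, and $h_\theta:\Int\to G$ is a polynomial map of bounded degree whose coefficients are rational linear functions of $\theta$.
A nilfamily does not depend on $N$.
Applying a computable function pointwise to several nilfamilies gives a nilfamily on the product of their nilmanifolds.
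We continue to use the notation of Section~\ref{sec:fractional}.

\begin{lemma}\label{lem:family}
From $\delta$ one can compute a nilfamily $\tau_\theta$ with values in $[0,1]$ such that, for all $N$ and all $w,\kappa:[CN]\to[0,1]$, some $\theta$ satisfies $\|w\kappa-w\tau_\theta\|\le\delta$.
\end{lemma}
\begin{proof}
Suppose $g:[CN]\to[-1,1]$ has norm greater than $\delta$.
Proposition~\ref{prop:inverse} yields a correlation with some $F(h(n)\Gamma)$, where $G/\Gamma$ belongs to a computable finite list.
The function $F$ is uniformly close to a bounded linear combination of the members of a sufficiently fine computable partition of unity on $G/\Gamma$.
At the cost of a computable factor in the correlation, we may thus take $F$ to be one of these members.

Multiplying $h(n)$ on the right by $\exp(k(n)X_j)$ with $k\in\Int[n]$ does not change $h(n)\Gamma$.
It adds $k$ to the $j$-th coordinate and leaves the earlier coordinates as they are.
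Doing this for $j=1,2,\ldots$ in turn, we move all coefficients of $h$ into $[0,1]$, while the degree stays computably bounded.

Form the sum $\sum_i a_iF_i(h_i(n)\Gamma_i)$ over the resulting finite list of nilmanifolds and functions.
Its parameters are the numbers $a_i\in[-1,1]$ and the coefficients of the $h_i$.
After division by the length of the list, this is a nilfamily with values in $[-1,1]$ that contains $0$.
Since $CN/p\ge2^{-s-1}$, it satisfies the hypothesis of Lemma~\ref{lem:boost} for $\delta$ and some computable $\rho$, for every $N$.
Let $\tau$ be the result of applying $\Phi_\rho$ to copies of this family with separate parameters.
\end{proof}

\begin{lemma}\label{lem:induction}
Let $f$ be a subexpression of $e_2$.
Let $\mu_\theta$ consist of one nilfamily for each color of $f$, all on the same box, with nonnegative values that sum to $1$.
Then $V_N(f,\mu_\theta)$ is a tame function of $(\theta,N)$.
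\end{lemma}
\begin{proof}
We use induction on $f$, for all families $\mu_\theta$ simultaneously.

Let $f$ be a reduced leaf.
We may assume that the components of $\mu_\theta$ share one nilmanifold $G/\Gamma$ and one map $h_\theta$.
Then \eqref{eq:leaf} is an average as in Lemma~\ref{lem:tame} on $(G/\Gamma)^m$, with $q=1$ and the polynomial map $z\mapsto(h_\theta(\ell_1(z)),\ldots,h_\theta(\ell_m(z)))$.
The coefficients of this map are linear in $\theta$, so the claim follows from (T3).
Rationals, sums, products and maxima are covered by (T1) and (T2).

Consider $\sup_Pf$ and let $\eps$ be given.
Take $\delta$ from Lemma~\ref{lem:continuity}(a) for $f$ and $\eps$.
Let $\tau_{\theta'}$ consist of one copy of the family from Lemma~\ref{lem:family} for each color, with separate parameters.
For all $N$, $\theta$ and $\kappa$ there is then a $\theta'$ with $\|\mu_\theta*\kappa-\mu_\theta*\tau_{\theta'}\|\le\delta$.
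Conversely, each $\tau_{\theta'}$ is an admissible choice of $\kappa$.
Hence, for large $N$ and all $\theta$,
\[ \bigl|V_N(\sup\nolimits_Pf,\mu_\theta)-\sup\nolimits_{\theta'}V_N(f,\mu_\theta*\tau_{\theta'})\bigr|\le\eps ~.\]
The components of $\mu_\theta*\tau_{\theta'}$ are nilfamilies with parameters $(\theta,\theta')$.
The second term is therefore tame by the induction hypothesis and (T2), and we conclude by (T3).
\end{proof}

We can now assemble the main result.

\begin{theorem}\label{thm:main}
There is an algorithm that, given a closed density expression $e$ and a rational $\eps>0$, returns a rational $v$ and an integer $N_0$ such that
\[ |\val_N(e)-v|\le\eps\qquad\text{for all }N\ge N_0 ~.\]
In particular, $\val(e):=\lim_{N\to\infty}\val_N(e)$ exists and is computable from $e$ to any precision.
\end{theorem}
\begin{proof}
Compute $e_2$ from Lemma~\ref{lem:reduced} with error $\eps/3$.
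For $e_2$ itself there is a single color, and the only fractional interpretation is the constant $1$.
By Lemma~\ref{lem:continuity}(b), $\val_N(e_2)$ is within $\eps/3$ of $V_N(e_2,1)$ for large $N$.
By Lemma~\ref{lem:induction}, the latter is a tame function of $N$ alone.
We obtain a finite labeled partition of $[1,\infty)$ into semialgebraic sets that describes it up to $\eps/3$ for large $N$.
Each part is a finite union of intervals, so one part contains a ray.
Quantifier elimination finds this part and an integer in the ray.
Let $v$ be its label, and let $N_0$ be the largest of the thresholds encountered.
\end{proof}

\subsection{On approximate and exact satisfiability}

\begin{corollary}\label{cor:universal}
Let $\varphi=\bigwedge_i\forall\bar x_i.\,\Lambda_i\rightarrow\psi_i$ range over universal sentences of Presburger arithmetic whose only uninterpreted symbols are unary predicates.
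\begin{enumerate}[label=(\alph*)]
 \item There is an algorithm that terminates on every input $(\varphi,\eps)$, accepts if $\val(e_\varphi)=1$, and rejects if $\val(e_\varphi)\le1-\eps$. In particular, it accepts every satisfiable sentence.
 \item $\val(e_\varphi)=\max_\cI\,\limsup_{N\to\infty}\val_N(f_\varphi,\cI)$, where $\cI$ ranges over all interpretations on $\Nat$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply Theorem~\ref{thm:main} with error $\eps/3$.

In (b), no interpretation exceeds $\val(e_\varphi)$.
For the converse, let $\cI_N$ be optimal at scale $N$, and let $C$ be such that only positions below $CN$ are read at that scale.
Choose $N_1<N_2<\ldots$ with $N_{j+1}/N_j\to\infty$ such that all $\cI_{N_j}$ agree on the set $[b_0]$ from the proof of Lemma~\ref{lem:counts}.
Let $\cI$ agree with $\cI_{N_1}$ on $[CN_1]$, and with $\cI_{N_j}$ on $[CN_j]\setminus[CN_{j-1}]$ for $j>1$.
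By that proof and \eqref{eq:change}, we have $\val_{N_j}(f_\varphi,\cI)=\val_{N_j}(e_\varphi)+O(N_{j-1}/N_j)$.
\end{proof}

\begin{remark}\label{rem:exact}
A standard tiling argument shows that the gap in (a) is necessary.
Given a set of Wang tiles, take one predicate for each tile.
Let $\psi(x)$ say that each of $x,2x,3x$ carries exactly one tile, and that the tile at $x$ matches the tile at $2x$ horizontally and the tile at $3x$ vertically.
Let $\varphi$ be $\forall x.\,x\ge1\rightarrow\psi(x)$.
A tiling of $\Nat^2$ gives a model, by placing the tile of $(i,j)$ at all numbers $2^i3^ju$ with $u$ coprime to $6$.
If there is no tiling, then some $k\times k$ square cannot be tiled.
For each such $u$ the formula $\psi$ then fails at some $2^i3^ju$ with $i,j<k$, so $\val(e_\varphi)\le1-6^{-k}/3$.
By Berger's theorem \cite{Berger}, it is undecidable whether $\val(e_\varphi)=1$.
\end{remark}

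\section{Uninterpreted constants lead to inapproximability}\label{sec:constants}

We now admit uninterpreted constants or, equivalently, a leading block of existential quantifiers.
Reynolds, Iosif and Serban \cite{RIS} reduce Hilbert's tenth problem to exact satisfiability of such sentences, by forcing the predicate to list perfect squares.
We start from the same problem, but need a test for multiplication that tolerates errors.
As in algebraic constructions of probabilistically checkable proofs \cite{ALMSS}, the predicate will store tables of polynomials of low degree.

For $f:\Int_m\to\Real/\Int$ let $\Delta_yf(x):=f(x+y)-f(x)$.
We call $f$ \emph{quadratic} if all its third differences vanish.
For $\alpha\in\Real/\Int$ we write $|\alpha|$ for the distance to $0$.

\begin{proposition}[corollary of Theorem~1.1 in \cite{ET}]\label{prop:lowdegree}
There is an integer $R\ge100$ such that the following holds for all $m$ and all $f:\Int_m\to\Real/\Int$.
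Suppose $|\Delta_y\Delta_z\Delta_wf(x)|\le4/R$ for all but a fraction $1/R$ of the tuples $(x,y,z,w)$.
Then there is a quadratic $Q$ with $|f(x)-Q(x)|\le1/100$ for all but a fraction $1/100$ of the $x$.
\end{proposition}
\begin{proof}
The eighth power of the $U^3$ norm of $\exp(2\pi if)$ is at least $(1-1/R)\cos(8\pi/R)-1/R$, which tends to $1$ as $R$ grows.
Eisner and Tao show that a function bounded by $1$ whose $U^3$ norm is $1-o(1)$ is within $o(1)$ in $L^1$ of $\exp(2\pi iQ)$ for a quadratic $Q$, uniformly in the group.
Now apply Markov's inequality.
\end{proof}

Fix such an $R$. A \emph{table} is a function from $\Int_m$ to the multiples of $1/R$ in $\Real/\Int$.
We write $\alpha\approx\alpha'$ for $|\alpha-\alpha'|\le4/R$.
Given $a,b,c\in\Int_m$ and tables $f,g$, the \emph{product test} at $(x,y,z,w)\in\Int_m^4$ is the conjunction of
\begin{align}
 \Delta_y\Delta_z\Delta_wf(x)&\approx0\quad\text{and}\quad\Delta_y\Delta_z\Delta_wg(x)\approx0 ~,\label{test:one}\\
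 \Delta_1\Delta_yf(x)&\approx y/m ~,\label{test:two}\\
 \Delta_a\Delta_yf(x)&\approx\Delta_1\Delta_yg(x) ~,\label{test:three}\\
 \Delta_b\Delta_yg(x)&\approx\Delta_c\Delta_yf(x) ~.\label{test:four}
\end{align}

\begin{lemma}\label{lem:test}
Let $m$ be odd.
If $ab\equiv c\pmod m$, then some tables pass the product test at every tuple.
Otherwise all tables fail it at more than a fraction $1/R$ of the tuples.
\end{lemma}
\begin{proof}
Suppose $ab\equiv c$, and let $\iota$ be the inverse of $2$ modulo $m$.
The functions $\iota x^2/m$ and $\iota ax^2/m$ have the second differences $\Delta_u\Delta_y=uy/m$ and $auy/m$, respectively.
Taken as $f$ and $g$, they satisfy \eqref{test:one}--\eqref{test:four} with equality.
Round their values to the nearest multiples of $1/R$.
Each comparison involves at most eight values, so its error is at most $4/R$.

Conversely, suppose that $f$ and $g$ fail at no more than a fraction $1/R$ of the tuples.
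By \eqref{test:one} and Proposition~\ref{prop:lowdegree} they are close to quadratic functions $Q_f$ and $Q_g$.
The second difference $\Delta_u\Delta_yQ_f(x)$ does not depend on $x$, and is therefore additive in $u$ and in $y$.
So it equals $\alpha_fuy/m$ for some $\alpha_f\in\Int_m$. Define $\alpha_g$ likewise.

Each of \eqref{test:two}--\eqref{test:four} reads at most eight entries, each at a uniformly distributed position.
With probability at least $1-8/100-1/R>2/3$, the same comparison therefore holds for $Q_f$ and $Q_g$ with error at most $8/100+4/R<1/6$.
The difference of its two sides is then $\xi y/m$, where $\xi$ is, respectively,
\[ \alpha_f-1 ~,\qquad a\alpha_f-\alpha_g ~,\qquad b\alpha_g-c\alpha_f ~.\]
It follows that $\E_y\cos(2\pi\xi y/m)>\frac23\cdot\frac12-\frac13=0$, which forces $\xi\equiv0\pmod m$.
Hence $\alpha_f\equiv1$, $\alpha_g\equiv a$ and $ab\equiv c$.
\end{proof}

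\begin{theorem}\label{thm:gap}
From a two-counter machine $\cM$ with its input and a rational $\eps>0$ one can compute a sentence
\[ \exists\bar c\;\forall\bar x.\;\Lambda(\bar c,\bar x)\longrightarrow\psi(\bar c,\bar x) \]
with the following properties.
The guard $\Lambda$ is a conjunction of bounds $x_i\le c_j$, one for each $x_i$, and $\psi$ is quantifier-free over $\langle0,1,+,\le,P\rangle$ with $P$ unary.
\begin{enumerate}[label=(\alph*)]
 \item If $\cM$ halts, then the sentence has a model in which $P$ is finite.
 \item If $\cM$ does not halt, then for all values of $\bar c$ and every $P\subseteq\Nat$, at most an $\eps$-fraction of the solutions $\bar x$ of $\Lambda$ satisfy $\psi$.
\end{enumerate}
\end{theorem}
\begin{proof}
By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Matiyasevich}, we can compute a system of equations of the forms $c_i=1$, $c_i+c_j=c_k$ and $c_ic_j=c_k$, in unknowns $c_1,\ldots,c_n$, that is solvable in $\Nat$ if and only if $\cM$ halts.
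Add three more constants $c_0,d_1,d_2$.
The formula $\psi$ is a conjunction. It contains the linear equations of the system and the conditions
\[ c_1\le c_0,\ \ldots,\ c_n\le c_0 ~,\qquad d_1=2c_0 ~,\qquad d_2=2c_0+2 ~.\]
If they hold, the numbers $m_1:=d_1+1$ and $m_2:=d_2+1$ are odd and coprime, and $m_1m_2$ exceeds both sides of every equation $c_ic_j=c_k$.
Such an equation is then equivalent to the two congruences modulo $m_1$ and $m_2$.

Choose $r$ with $(1-1/R)^r\le\eps$.
For each product equation and each modulus $m\in\{m_1,m_2\}$ we reserve two tables and add $r$ copies of the product test to $\psi$.
Every copy has four variables of its own, which $\Lambda$ bounds by $d_1$ or $d_2$ as appropriate.

It remains to express the tests by quantifier-free formulas.
Number the tables $0,\ldots,T-1$.
If table $i$ has modulus $m$, its entry at $v\in[m]$ is $j/R$, where $j\in[R]$ is least with
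\[ P\bigl(RT\cdot(3m+v)+Ri+j\bigr) ~,\]
and it is $0$ if there is no such $j$.
Different entries use different positions of $P$.
So every $P$ defines tables, and all tables arise from a finite $P$.
Each argument read by a test is the residue $v$ of a term $t$ whose value is less than $4m$.
We distinguish the cases $km\le t<(k+1)m$ for $k=0,\ldots,3$.
In case $k$ we have $3m+v=t+(3-k)m$, which is a term.
After a further finite case distinction on the entries read, \eqref{test:one}, \eqref{test:three} and \eqref{test:four} have fixed truth values.
If the left-hand side of \eqref{test:two} is $j/R$ with $j\in[R]$, then \eqref{test:two} says that $-4m\le jm-Ry+lRm\le4m$ for some $l\in\{-1,0,1\}$.
Since $R$, $T$, $j$ and $l$ are fixed integers, all these conditions are linear.

If $\cM$ halts, take a solution of the system and the tables from Lemma~\ref{lem:test}. This proves (a).
Suppose that $\cM$ does not halt, and fix $\bar c$ and $P$.
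If a linear condition fails, $\psi$ is false for all $\bar x$.
Otherwise one of the congruences fails.
By Lemma~\ref{lem:test}, its $r$ independent tests are all passed with probability at most $(1-1/R)^r\le\eps$.
\end{proof}

To compare this with Theorem~\ref{thm:main}, allow constants in densities, together with a quantifier $\sup_c$ that ranges over $[N]$.
The expression $\sup_{\bar c}\sup_P\Pr_{\bar x}[\psi\mid\Lambda]$ has the value $1$ for all but finitely many $N$ if $\cM$ halts.
Otherwise its value is at most $\eps$ for all $N$.
Hence no algorithm approximates the upper limit of such expressions within any fixed error smaller than $1/2$.

Theorem~\ref{thm:gap} also carries over to purely universal sentences with a single uninterpreted function $f:\Nat\to\Nat$, if $f$ may be nested and may occur in guards.
When there are $k$ constants, we replace them by $f(0),\ldots,f(k-1)$, and we replace $P(t)$ by $f(t+k)\ge1$.

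\section{On the consequences for verification}\label{sec:verification}

An array over a finite element type is a tuple of unary predicates.
It is shown in \cite{HVW} that one read-only Boolean array with linear index terms already makes universal specifications undecidable.
Theorem~\ref{thm:main} provides a quantitative substitute for the missing finite instantiation property.
From a specification without symbolic constants and from $\eps$ one can compute a bound $N_0$, such that the finite optimization problem obtained by instantiating the variables below $N_0$ predicts the optimum for every larger range up to $\eps$.

Alternation allows the same for problems with an adversary.
If $\varphi$ relates input arrays $\bar P$ to output arrays $\bar Q$, then $\inf_{\bar P}\sup_{\bar Q}f_\varphi$ measures how well the specification can be met on the worst input.
Its limit is computable to any precision.

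There are three limitations.
First, an error at a single index is invisible in the limit, unless a guard with finitely many solutions singles it out. The method thus addresses quantitative requirements rather than safety.
Second, we claim no useful bound on the running time.
Third, by Theorem~\ref{thm:gap}, no such method exists for specifications that may use symbolic lengths and offsets freely, even with a single Boolean array.

\section{Conclusion}

We have shown that the undecidability of universal Presburger arithmetic with unary predicates disappears when an arbitrarily small fraction of violated instances is tolerated.
The asymptotically optimal fraction is computable, and it stays computable under arbitrary alternation of set quantifiers outside the densities.
The error cannot be reduced to zero.
With uninterpreted constants, or with one unary function symbol, satisfiable sentences cannot even be separated from those in which all but an $\eps$-fraction of the instances must fail.

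Two cases remain open.
One is that of set quantifiers inside densities, where the variables of the surrounding density act as randomly chosen constants.
The other is that of predicates of arity two or more, without constants.
There the linear maps on addresses can generate nonamenable groups, so the rearrangement in Lemma~\ref{lem:reduced} is no longer available.

\begin{thebibliography}{99}
\small
\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
\bibitem{Berger} R.~Berger. The undecidability of the domino problem. \emph{Mem. Amer. Math. Soc.} 66, 1966.
\bibitem{BCLV} L.~Bowen, M.~Chapman, A.~Lubotzky, T.~Vidick. The Aldous--Lyons conjecture I: Subgroup tests. arXiv:2408.00110.
\bibitem{BCV} L.~Bowen, M.~Chapman, T.~Vidick. The Aldous--Lyons conjecture II: Undecidability. arXiv:2501.00173.
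\bibitem{Broder} A.~Z.~Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.
\bibitem{CS} P.~Candela, O.~Sisask. Convergence results for systems of linear forms on cyclic groups, and periodic nilsequences. \emph{SIAM J. Discrete Math.} 28, 2014. arXiv:1212.3681.
\bibitem{Croot} E.~Croot. The minimal number of three-term arithmetic progressions modulo a prime converges to a limit. \emph{Canad. Math. Bull.} 51, 2008.
\bibitem{Downey} P.~J.~Downey. Undecidability of Presburger arithmetic with a single monadic predicate letter. Technical report, Harvard University, 1972.
\bibitem{ES} S.~Eilenberg, M.~P.~Sch\"utzenberger. Rational sets in commutative monoids. \emph{J. Algebra} 13, 1969.
\bibitem{ET} T.~Eisner, T.~Tao. Large values of the Gowers--Host--Kra seminorms. \emph{J. Anal. Math.} 117, 2012.
\bibitem{GS} S.~Ginsburg, E.~H.~Spanier. Semigroups, Presburger formulas, and languages. \emph{Pacific J. Math.} 16, 1966.
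\bibitem{Gowers} W.~T.~Gowers. A new proof of Szemer\'edi's theorem. \emph{Geom. Funct. Anal.} 11, 2001.
\bibitem{GW} W.~T.~Gowers, J.~Wolf. The true complexity of a system of linear equations. \emph{Proc. London Math. Soc.} 100, 2010.
\bibitem{GSW} R.~L.~Graham, J.~H.~Spencer, H.~S.~Witsenhausen. On extremal density theorems for linear forms. In \emph{Number Theory and Algebra}, Academic Press, 1977.
\bibitem{GT08} B.~Green, T.~Tao. The primes contain arbitrarily long arithmetic progressions. \emph{Ann. of Math.} 167, 2008.
\bibitem{GT10} B.~Green, T.~Tao. Linear equations in primes. \emph{Ann. of Math.} 171, 2010.
\bibitem{GT12} B.~Green, T.~Tao. The quantitative behaviour of polynomial orbits on nilmanifolds. \emph{Ann. of Math.} 175, 2012.
\bibitem{GTerr} B.~Green, T.~Tao. On the quantitative distribution of polynomial nilsequences -- erratum. arXiv:1311.6170.
\bibitem{GTZ} B.~Green, T.~Tao, T.~Ziegler. An inverse theorem for the Gowers $U^{s+1}[N]$-norm. \emph{Ann. of Math.} 176, 2012.
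\bibitem{Halpern} J.~Y.~Halpern. Presburger arithmetic with unary predicates is $\Pi^1_1$ complete. \emph{J. Symbolic Logic} 56, 1991.
\bibitem{HVW} M.~Horbach, M.~Voigt, C.~Weidenbach. The universal fragment of Presburger arithmetic with unary uninterpreted predicates is undecidable. arXiv:1703.01212.
\bibitem{Ito} R.~Ito. Every semilinear set is a finite union of disjoint linear sets. \emph{J. Comput. System Sci.} 3, 1969.
\bibitem{LSS} J.~Leng, A.~Sah, M.~Sawhney. Quasipolynomial bounds on the inverse theorem for the Gowers $U^{s+1}[N]$-norm. arXiv:2402.17994.
\bibitem{LV} L.~Lov\'asz, K.~Vesztergombi. Non-deterministic graph property testing. \emph{Combin. Probab. Comput.} 22, 2013.
\bibitem{Manners} F.~Manners. Quantitative bounds in the inverse theorem for the Gowers $U^{s+1}$-norms over cyclic groups. arXiv:1811.00718.
\bibitem{Matiyasevich} Yu.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
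\bibitem{OW} D.~S.~Ornstein, B.~Weiss. Ergodic theory of amenable group actions I: The Rohlin lemma. \emph{Bull. Amer. Math. Soc.} 2, 1980.
\bibitem{Presburger} M.~Presburger. \"Uber die Vollst\"andigkeit eines gewissen Systems der Arithmetik ganzer Zahlen, in welchem die Addition als einzige Operation hervortritt. In \emph{Comptes Rendus du I Congr\`es des Math\'ematiciens des Pays Slaves}, 1929.
\bibitem{Putnam} H.~Putnam. Decidability and essential undecidability. \emph{J. Symbolic Logic} 22, 1957.
\bibitem{RIS} A.~Reynolds, R.~Iosif, C.~Serban. Reasoning in the Bernays--Sch\"onfinkel--Ramsey fragment of separation logic. In \emph{VMCAI}, 2017. arXiv:1610.04707.
\bibitem{Speranski} S.~O.~Speranski. A note on definability in fragments of arithmetic with free unary predicates. \emph{Arch. Math. Logic} 52, 2013.
\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
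\bibitem{TTV} L.~Trevisan, M.~Tulsiani, S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.
\bibitem{Yang} G.~Yang. Computabilities of validity and satisfiability in probability logics over finite and countable models. arXiv:1410.3059.
\end{thebibliography}

\end{document}
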